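# Limit Laws for Exponential Tilting in Several Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the nondegenerate limits, under affine normalization, of the exponential tilts of a distribution on $R^p$ whose moment generating function has an open domain. Suppose that a single limit is attained however the tilting parameter leaves the compact subsets of that domain. If the support lies in no half-space, the limit is normal or a variance-gamma pair. If the moment generating function is finite everywhere, it is normal or parabolic gamma. The same two alternatives hold for a limit at one curved boundary point of the parameter domain or of the convex support, respectively. No density is assumed. In the two global cases, tilting estimates half-space probabilities with bounded coefficient of variation exactly when the limit is parabolic gamma.

## 1 Introduction

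A standard way to estimate a small probability $\mu(H)$, where $H\subset R^p$ is a tail region, is to sample from an exponential tilt

$$\mu_\theta(dx)=e^{\theta\cdot x-K(\theta)}\mu(dx),\qquad K(\theta)=\log\int e^{\theta\cdot x}\mu(dx),\tag{1}$$

and to reweight. For the standard normal distribution, tilting shifts the mean. Iyengar [8] studies the shift to the point $a$ of a convex region that is nearest the origin. For a half-space, the squared coefficient of variation grows like $\sqrt{\pi/2}\,\|a\|$. That calculation, and the generalized Mills' ratio in [8], depend on the fact that all tilts of a normal law have the same shape. For another distribution we can hope only that the remote tilts have nearly the same shape. Which shapes can arise in this way?

For $p=1$, Balkema, Klüppelberg and Resnick [2] showed that only the normal and gamma laws arise. In [3] they study the multivariate candidates, called stable exponential families. There are many of these, including the Wishart laws and all products of normal and gamma laws. Sufficient conditions on a density are known for a normal limit ([5]) and for certain non-normal limits ([9]). A related theory, with conditioning on half-spaces in place of tilting, is developed in [1].

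In this paper we assume only that $K$ has an open domain and that a limit exists, and we show that the geometry of the problem can remove nearly all the candidates. For example, let $\mu$ have a positive density on $R^p$, and let its remote tilts have one limiting shape in all directions. Then that shape is normal or belongs to one explicit one-parameter family. If $K$ is also finite everywhere, it is normal. We prove a local version as well, which needs convergence at only one curved boundary point. We know of no earlier classification of either kind in general dimension.

Section 2 gives notation and the standard facts that we use. Section 3 recalls the univariate case, which suggests the method. Section 4 states the multivariate results and applies them to importance sampling. The proofs are in Section 5.

## 2 Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\Rightarrow$ denotes weak convergence. A law is *full* if it is not concentrated on a hyperplane. Two laws have the same *type* if one is the image of the other under an affine bijection.

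A law $\mu$ is *regular* if it is full and $\Theta=\{\theta:K(\theta)<\infty\}$ is open. Let $M$ be the interior of the convex hull of its support. For regular $\mu$, the mean map $m=K'$ is a diffeomorphism of $\Theta$ onto $M$. Its inverse is the gradient of the convex conjugate $K^*$, and $K\to\infty$ at $\partial\Theta$ ([4], Chapters 8 and 9). A regular law is *stable* if all its tilts have the same type.

We call a sequence $\theta_n\in\Theta$ *remote* in one of three senses:

- (G) $\theta_n$ eventually leaves every compact subset of $\Theta$;
- (L) $\theta_n\to b$, a given point of $\partial\Theta$;
- (L\*) $m(\theta_n)\to b$, a given point of $\partial M$.

A full law $\nu$ is a *limit law* in one of these senses if, for every remote sequence, there are affine bijections $T_n$ with $T_n\mu_{\theta_n}\Rightarrow\nu$. Convergence along rays alone is not enough.

A boundary point $b$ of an open convex set $D$ is *curved* if it has an open neighborhood $O$ with the following property: each point of $\partial D\cap O$ lies on the boundary of some ball containing $D\cap O$. This holds if $\partial D$ is $C^2$ near $b$ with positive Gauss curvature, but it does not require smoothness. It implies that all points of $\partial D\cap O$ are extreme points of $\bar D$.

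We use two standard facts. The first is the convergence of types theorem ([6]): if a sequence of laws, and a sequence of their images under affine bijections, both have full weak limits, then the limits have the same type.

The second concerns a log-concave density on $R^p$ with mode $x_0$, mean $\bar x$, covariance $\Sigma$ and third cumulant $\kappa_3$. With an absolute constant $C$,

$$(y\cdot(\bar x-x_0))^2\le p(p+2)\,\Sigma(y,y),\qquad |\kappa_3(y_1,y_2,y_3)|\le C\prod_{i=1}^3\Sigma(y_i,y_i)^{1/2}.\tag{2}$$

For the first inequality, write the variate as $x_0+U^{1/p}Y$, with $U$ uniform on $(0,1)$ and independent of $Y$ ([10]), and apply the Cauchy–Schwarz inequality to $y\cdot Y$. The second follows from Hölder's inequality and the equivalence of the $L^2$ and $L^3$ norms for log-concave variables.

Finally, $Z$ is a standard normal vector in $R^{p-1}$, and $G_\kappa$ is an independent gamma variate with shape $\kappa$ and unit scale. We put $G_0=0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

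## 3 The Univariate Case

We recall why the normal and gamma laws appear in [2]. For $p=1$,

$$\frac{d}{d\theta}K''(\theta)^{-1/2}=-\frac12\,\frac{K'''(\theta)}{K''(\theta)^{3/2}},\tag{3}$$

and the ratio on the right is the skewness of $\mu_\theta$. For a stable law the skewness is constant. Up to affine changes, $K$ is then $\theta^2/2$ or $-\kappa\log(1-\theta)$.

Equation (3) also carries global information. If the skewness stays above a positive constant as $\theta$ increases, then $K''$ blows up at a finite point, so $\Theta$ has a finite upper endpoint. Thus the limiting shape constrains the domain. In several dimensions we follow the gradient of $\log\det K''$ to get a constraint of the same kind. We then compare its rate of blow-up with the rate that a curved boundary forces.

## 4 The Multivariate Case

Let $p\ge2$. The gamma law has two extensions that concern us. The *variance-gamma pair* $VG(\kappa)$, for $\kappa>0$, is the law of $(\sqrt{G_\kappa}\,Z,\ G_\kappa)$. Its cumulant generating function is

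$$-\kappa\log\left(1-\tau-\tfrac12\|\zeta\|^2\right),\qquad(\zeta,\tau)\in R^{p-1}\times R.\tag{4}$$

The *parabolic gamma law* $PG(\kappa)$, for $\kappa\ge(p-1)/2$, is the law of $(Z,\ \tfrac12\|Z\|^2+G_{\kappa-(p-1)/2})$. Its cumulant generating function is

$$\frac{\|\zeta\|^2}{2(1-\tau)}-\kappa\log(1-\tau).\tag{5}$$

**Example 1:** Let $\mu$ be the law of $\sqrt{2G_\kappa}$ times an independent standard normal vector in $R^p$. Then $M=R^p$ and $K(\theta)=-\kappa\log(1-\|\theta\|^2)$. By symmetry, take $\theta$ on the positive last axis, and put $h=1-\|\theta\|^2$. As $h\to0$,
$$K\big(\theta+(\sqrt{h/2}\,\zeta,\ h\tau/2)\big)-K(\theta)$$
tends to (4). So $VG(\kappa)$ is a limit law in sense (G).

**Example 2:** Put $\beta=\kappa-(p-1)/2$. Let $\mu$ have density proportional to $(1-\|x\|^2)^{\beta-1}$ on the unit ball if $\beta>0$, and let it be uniform on the unit sphere if $\beta=0$. Then $\Theta=R^p$. Under the tilt $(0,\dots,0,t)$, the variable $v=t(1-x_p)$ has density proportional to $e^{-v}(v-v^2/2t)^{\kappa-1}$ on $(0,2t)$. Also
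$$\sqrt t\,(x_1,\dots,x_{p-1})=(2v-v^2/t)^{1/2}Y,$$
where $Y$ is independent of $v$ and has the $(p-1)$-dimensional version of $\mu$ with the same $\beta$. The limit is $(\sqrt{2G_\kappa}\,Y,G_\kappa)$, which is $PG(\kappa)$ by the usual relation between beta and gamma variates.

Our main result says that, apart from the normal law, there are no other limits in these two settings.

**Theorem 1:** *Let $\mu$ be regular, with a limit law $\nu$ in sense* (G).

*(a) If $M=R^p$, then either $\nu$ is normal, or $\Theta$ is bounded and $\nu$ has type $VG(\kappa)$ for some $\kappa>0$.*

*(b) If $\Theta=R^p$, then either $\nu$ is normal, or $M$ is bounded and $\nu$ has type $PG(\kappa)$ for some $\kappa\ge(p-1)/2$.*

*All of these laws occur. If $\Theta=M=R^p$, then $\nu$ is normal.*

Part (a) includes every case with bounded $\Theta$, and part (b) every case with bounded support. The next result allows the limit to vary over the boundary, or to exist at only one point.

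**Theorem 2:** *Let $\mu$ be regular.*

*(a) A limit law in sense* (L), *at a curved point of $\partial\Theta$, is normal or has type $VG(\kappa)$.*

*(b) A limit law in sense* (L\*), *at a curved point of $\partial M$, is normal or has type $PG(\kappa)$.*

Some geometric hypothesis is needed in both theorems. Every stable law is its own limit law, and by Lemma 1 below every limit law in sense (G) is stable. For instance, a product of $p$ gamma laws is stable, and for it both $\Theta$ and $M$ are orthants.

We now return to importance sampling. For $\theta\ne0$, let $H_\theta=\{x:\theta\cdot(x-m(\theta))\ge0\}$. The point $m(\theta)$ minimizes $K^*$ on $H_\theta$, so it plays the part of the nearest point in [8]. With $X$ drawn from $\mu_\theta$, the unbiased estimator of $P=\mu(H_\theta)$ is

$$\hat P=e^{-K^*(m(\theta))}e^{-W}1(W\ge0),\qquad W=\theta\cdot(X-m(\theta)).\tag{6}$$

Write $cv^2=\operatorname{var}(\hat P)/P^2$. The quantity $Pe^{K^*(m(\theta))}$ is the analogue of Mills' ratio.

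**Corollary 1:** *Under the hypotheses of Theorem 1(a) or 1(b), let $\theta$ leave the compact subsets of $\Theta$. If $\nu$ has type $PG(\kappa)$, then*

$$Pe^{K^*(m(\theta))}\to\frac{\kappa^\kappa e^{-\kappa}}{\Gamma(\kappa+1)},\qquad cv^2\to\kappa^{2-2\kappa}\,\Gamma(\kappa)\int_0^\kappa t^{\kappa-1}e^t\,dt-1.\tag{7}$$

*In every other case $cv^2\to\infty$.*

So, within this class, the unbounded relative error found in [8] for the mean shift occurs for every distribution of unbounded support.

## 5 Appendix

The proofs treat $K$ and $K^*$ in the same way. Lemma 1 extends the univariate argument that limits are stable; see [2] and [3]. Lemmas 2 and 3 concern homogeneous Hessian domains, whose general structure theory is due to Shima [12]. We prove directly the facts that we need. The integral in Lemma 2 is modelled on the Koszul–Vinberg characteristic function of a cone, and the use of log-concave third moments follows [7]. Lemma 4 is an invariant cone argument of the kind used in hyperbolic dynamics. Theorem 2 has an analogue in Wong's characterization of the complex ball [13].

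**Potentials.** A *potential* is a smooth function $F$ on an open convex set $D$, with $g=F''$ positive definite. At $z\in D$, write $|y|=|y|_z=g(y,y)^{1/2}$. Gradients and other tensors are measured in the induced norms, also written $|\cdot|$. Orthogonality and eigenvalues refer to $g$. Put $\mathcal E(z,r)=\{z+y:|y|_z<r\}$.

A *rescaling* of $F$ at $z$ is a function
$$w\mapsto F(z+Lw)-F(z)-F'(z)\cdot Lw,$$
where $L^Tg(z)L$ is the identity. Its conjugate is a rescaling of $F^*$ at $F'(z)$. Define

$$\phi=\tfrac12\log\det g,\quad\alpha=\phi',\quad E=g^{-1}\alpha,\quad A=F'''(E,\cdot,\cdot),\quad B=\phi''.\tag{8}$$

Rescaling changes $\phi$ by a constant, and the other objects transform as tensors.

Let $\phi^*=\frac12\log\det F^{*\prime\prime}$ be the same function for $F^*$, so that $\phi^*(F'(z))=-\phi(z)$. Writing $\partial_w$ for the ordinary directional derivative, we have

$$B^*:=g\,\phi^{*\prime\prime}g=A-B,\qquad\partial_Eg=A,\qquad\partial_wE=-g^{-1}B^*w.\tag{9}$$

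Suppose that $\mathcal E(z,r)\subset D$ for the points $z=b-hy$ of a segment ending at $b\in\partial D$. Then $g(y,y)\ge r^2/h^2$ there. Integrating, we get, as $h\to0$,

$$F'(z)\cdot y\ge r^2/h-C,\qquad F(z)\to\infty.\tag{10}$$

A *symmetry* of $F$ is an affine bijection $T$ of $D$ for which $F\circ T-F$ is affine. We call $F$ *homogeneous* if its symmetries act transitively. Equivalently, one and the same function is a rescaling of $F$ at every point. In that case $\mathcal E(z,r)\subset D$ for some $r>0$ and all $z$, so (10) holds. By [11], Theorem 26.5, the set $F'(D)$ is then open and convex, and $F^*$ is a homogeneous potential on it.

**Lemma 1:** *Let $\mu$ be regular, with a limit law $\nu$ in sense* (G), *or in sense* (L) *or* (L\*) *at a curved point. Then $\nu$ is stable, and its cumulant generating function $K_\nu$ is homogeneous. Standardize $\nu$ to have mean zero and identity covariance. Along any remote sequence, suitable rescalings of $K$ at $\theta_n$ converge to $K_\nu$, with all derivatives, on a ball about $0$. The same holds for $K^*$ at $m(\theta_n)$, with limit $K_\nu^*$.*

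**Proof:** Choose small open balls $O_0,\dots,O_p$ about affinely independent points of the support of $\nu$, so that any points taken one from each closure are affinely independent. Choose $\delta>0$ with $\nu(O_i)>\delta$ for all $i$. The affine maps that send some point of each $O_i$ into a given bounded set form a bounded family.

Let $\theta_n$ be remote, with $\lambda_n=T_n\mu_{\theta_n}\Rightarrow\nu$. Let $L_n^T$ be the linear part of $T_n$, and let $\Lambda_n$ be the moment generating function of $\lambda_n$. Then $\Lambda_n(\eta)$ is finite exactly when $\theta_n+L_n\eta\in\Theta$, and in that case $(\lambda_n)_\eta=T_n\mu_{\theta_n+L_n\eta}$.

*Step 1. If $\eta_n$ and $\Lambda_n(\pm\eta_n)$ are bounded, then $\theta_n'=\theta_n+L_n\eta_n$ is remote.*

For every bounded set $O$ there is $c>0$ such that

$$d\mu_{\theta_n'}/d\mu_{\theta_n}\ge c\quad\text{on }T_n^{-1}O.\tag{11}$$

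Suppose that a subsequence of $\theta_n'$ converges to $\theta'\in\Theta$. The corresponding tilts converge in total variation. By (11), the sets $\prod_iT_n^{-1}O_i$ then have $\mu_{\theta'}^{\otimes(p+1)}$-measure bounded away from zero. So some $(x_0,\dots,x_p)$ belongs to infinitely many of them. The $x_i$ are affinely independent, and along this subsequence both $T_n$ and $T_n^{-1}$ are bounded.

It follows that $\theta_n$ is bounded and $\mu_{\theta_n}$ is tight. But a bounded remote sequence has $K(\theta_n)\to\infty$, so its tilts give vanishing mass to bounded sets. Thus, in all three cases, $\theta_n'$ has no limit point in $\Theta$. This settles (G).

In case (L), both points $\theta_n\pm L_n\eta_n$ lie in $\Theta$, and $\theta_n$ tends to an extreme point. Hence $L_n\eta_n\to0$.

In case (L\*), each supporting hyperplane at $b$ meets $\bar M$ only at $b$. So for each outer normal $\xi$ at $b$ and each $r>0$, there is $c>0$ with

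$$\xi\cdot(x-b)\le-c\|x-b\|\qquad(x\in\bar M,\ \|x-b\|\ge r).\tag{12}$$

Since $m(\theta_n)\to b$, Markov's inequality shows that $\mu_{\theta_n}$ converges to the point mass at $b$. In particular, $b$ is in the support of $\mu$. By (11), the $\mu_{\theta_n'}$-mass of each neighborhood of $b$ stays bounded away from zero. This excludes limit points of $\theta_n'$ in $\partial\Theta$, so $\|\theta_n'\|\to\infty$. It also shows that every limiting direction $\xi$ of $\theta_n'$ is an outer normal at $b$; otherwise a neighborhood of a support point $x$ with $\xi\cdot x>\xi\cdot b$ would receive exponentially more mass.

By (12), the integral of $\|x-b\|e^{\theta_n'\cdot(x-b)}$ over $\|x-b\|\ge r$ with respect to $\mu$ is exponentially small in $\|\theta_n'\|$. The integral of $e^{\theta_n'\cdot(x-b)}$ over the whole space is at least $e^{-o(\|\theta_n'\|)}$. Hence $m(\theta_n')\to b$.

*Step 2. On some ball about $0$, we have $\Lambda_n\le(1-\delta)^{-1}$ for all large $n$.*

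Suppose not. Each $\Lambda_n$ is continuous as a map into $(0,\infty]$. So along a subsequence there are $\eta_n\to0$ with
$$\Lambda_n(-\eta_n)\le\Lambda_n(\eta_n)=(1-\delta)^{-1}.$$
Then $(\lambda_n)_{\eta_n}$ converges vaguely to $(1-\delta)\nu$.

By Step 1, $(\lambda_n)_{\eta_n}=R_n\lambda_n'$, with $R_n$ affine and $\lambda_n'\Rightarrow\nu$. For a sufficiently large ball $O$, we have $\lambda_n'(R_n^{-1}O)+\lambda_n'(O_i)>1$ for all $i$ and all large $n$. So $R_n$ is bounded and $(\lambda_n)_{\eta_n}$ is tight. This contradicts the loss of mass.

*Step 3.* By Step 2, $\Lambda_n$ converges near $0$, with all derivatives, to the moment generating function of $\nu$. We may therefore standardize both $\nu$ and $\lambda_n$. Then $\log\Lambda_n$ is a rescaling of $K$. Convergence of the conjugates near $0$ follows from the inverse function theorem.

For $\|\eta\|<r$, with $r$ small, we have $(\lambda_n)_\eta\Rightarrow\nu_\eta$. Step 1 and convergence of types show that $\nu_\eta$ has the type of $\nu$.

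Now consider all the interior points $\eta$ of the domain of $K_\nu$ for which $\nu_\eta$ has this type. This set contains $\mathcal E(\eta,r)$ whenever it contains $\eta$. It is therefore open and closed in the interior of the domain, and so equals it. Thus $K_\nu$ is homogeneous there, and (10) shows that $\nu$ is regular. ∎

**Lemma 2:** *Let $F$ be a homogeneous potential.*

*(a) If $\alpha=0$, then $F$ is quadratic and $D=R^p$.*

*(b) Both $B$ and $B^*$ are at least $\alpha\otimes\alpha/(p(p+2))$. In particular, $A\ge0$.*

*(c) Let $\Pi$ be the orthogonal projection on $\ker A$, and put $N(y,y')=g(\Pi y,\Pi y')$. Then $\Pi E=0$ and $\partial_EN=0$. Moreover, $(\partial_wN)(y,y')=0$ whenever $w\in\ker A$ and $\Pi y'=0$.*

**Proof:** For $t>0$, homogeneity and the substitution $x=F'(z)+L^{-T}y$ give
$$\int_{F'(D)}e^{t(z\cdot x-F^*(x))}dx=c_t\,e^{tF(z)+\phi(z)}.$$
The integral is finite because $z$ is interior to $D$.

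Let $X$ have density proportional to the integrand. This density is log-concave, with mode $F'(z)$. The cumulants of $tX$ are the derivatives of $tF+\phi$. Thus the mean of $tX$ minus its mode is $\alpha$, its covariance is $B+tg$, and its third cumulant is $\phi'''+tF'''$.

If $\alpha=0$, then (2) gives $t|F'''|\le Ct^{3/2}$ for all $t>0$. So $F'''=0$, and (10) gives $D=R^p$. This proves (a).

In general, let $t\to0$ in (2), for $F$ and for $F^*$. The first inequality gives (b). The second shows that $\phi'''$ vanishes when one argument is in the kernel of $\phi''$, and likewise for $\phi^*$.

For (c), take $y\in\ker A=\ker B\cap\ker B^*$. By (b), $\alpha\cdot y=0$, which proves $\Pi E=0$. Next, $(\partial_EB)y=\phi'''(E,y,\cdot)=0$, and
$$(\partial_EB^*)y=A\,\phi^{*\prime\prime}gy+g\,\phi^{*\prime\prime\prime}(gE,gy,\cdot)+g\,\phi^{*\prime\prime}Ay=0.$$
Hence $(\partial_EA)y=0$. Since $A$ has constant rank, $\ker A$ is a fixed subspace along each integral curve of $E$. For fixed $y$ in this subspace, $\partial_E(gy)=Ay=0$. So the orthogonal complement and the form $N$ are also fixed along the curve. This proves $\partial_EN=0$.

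Differentiate this identity in a fixed direction $w\in\ker A$. By (9), $\partial_wE=0$ along the curve, so $\partial_wN$ is constant along it. By homogeneity, the curve exists for all time, and $|(\partial_wN)(y,y')|\le C|w|\,|y|\,|y'|$ everywhere.

Now let time tend to $-\infty$. Since $\partial_Eg=A\ge0$, the norms $|w|$ and $|y|$ stay bounded. Since the eigenvalues of $A$ are constant, $|y'|\to0$ when $\Pi y'=0$. This proves the last claim. ∎

**Lemma 3:** *Let $F$ be homogeneous, with $\alpha\ne0$. Suppose that at some point $\phi^{*\prime\prime}\le0$ on a hyperplane. After an affine change of variable and the addition of an affine function,*

$$F(w,u,v)=\tfrac12\|w\|^2-\kappa\log s,\qquad s=v-\tfrac12\|u\|^2>0,\tag{13}$$

*where $w\in R^k$, $u\in R^l$, $k+l=p-1$ and $\kappa>0$.*

**Proof:** By Lemma 2(b), $B^*=\alpha\otimes\alpha/\gamma$ at that point, for some $\gamma>0$. By homogeneity this holds everywhere, with the same $\gamma$. Equivalently, $e^{-\phi^*/\gamma}$ is a nonconstant affine function.

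We can therefore choose linear coordinates $z=(y,v)$, and add a linear function to $F$, so that $q=-\partial_vF$ is a positive multiple of $e^{\phi/\gamma}$. Differentiating $q$ shows that the last coordinate vector is $e=-qE/\gamma$. Hence
$$-\partial_vq=|e|^2=q^2/\kappa,\qquad\text{where }\kappa=\gamma^2/|E|^2\text{ is constant}.$$
Integrating twice in $v$ gives
$$F=f(y)-\kappa\log s,\qquad s=\kappa/q=v-h(y),$$
with $f$ and $h$ smooth on the projection $D'$ of $D$. By (10), each vertical fiber of $D$ is the whole half-line $s>0$.

Now $g=\kappa\,ds^2/s^2+f''+\kappa h''/s$, and $\det g$ is a constant multiple of $s^{-2\gamma}$. Therefore

$$f''+th''>0,\qquad\det(f''+th'')=Ct^{2\gamma-2}\qquad(t>0).\tag{14}$$

Consider a symmetry that takes one point of $\{s=1\}$ to another. It preserves $\phi$, hence $s$ and $q$, and it preserves $E$. So it fixes the vector $e$ and induces an affine bijection of $D'$. This bijection changes each of $f$ and $h$ by an affine function. These bijections act transitively on $D'$.

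Thus $f+h$ is a homogeneous potential, and its Hessian determinant is constant by (14). By Lemma 2(a), it is quadratic on $R^{p-1}$. Choose coordinates in which its Hessian is the identity. The induced bijections are then isometries, so the Laplacian of $h$ is constant.

By (14), both $f''$ and $h''$ are nonnegative, so the eigenvalues $\lambda_i$ of $h''$ lie in $[0,1]$. The entries of $h''$ are therefore bounded harmonic functions on $R^{p-1}$, and hence constant. Finally, (14) says that $\prod_i(1-\lambda_i+t\lambda_i)$ is a monomial in $t$. So each $\lambda_i$ is $0$ or $1$, which gives (13). ∎

For (13), put $V=E/|E|^2$. Direct calculation gives $\phi=-\gamma\log s+\text{const}$ and $V=-(s/\gamma)e$, with

$$\gamma=1+\frac l2,\qquad|E|^2=\frac{\gamma^2}{\kappa},\qquad\partial_V\alpha=\frac\alpha\gamma,\qquad\partial_Vg=\frac1\gamma\left(\frac{2\kappa\,ds^2}{s^2}+\frac{\kappa\|du\|^2}{s}\right).\tag{15}$$

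So $\partial_Vg$ has eigenvalue $2/\gamma$ in the direction $E$, eigenvalue $1/\gamma$ with multiplicity $l$, and eigenvalue $0$ with multiplicity $k$. In particular, $k=\dim\ker A$.

**Identification of the limit.** If $K_\nu$ has the form (13) with $k=0$, then comparison with (4) shows that the stable law $\nu$ has type $VG(\kappa)$.

Suppose instead that $K_\nu^*$ has that form. Conjugation shows that an affine image of $\nu$ has cumulant generating function (5) and support in $\{v\ge\frac12\|u\|^2\}$. By (5), $u$ is standard normal and $v$ has mean $\kappa$. Hence $\kappa\ge(p-1)/2$, and $\nu$ has type $PG(\kappa)$.

**Passing between $F$ and its limit.** For Lemma 4 and the two theorems, assume that $\nu$ is not normal. Let $F$ be $K$ in case (L), $K^*$ in case (L\*), and either of them in case (G). Let $F_0$ be its limit from Lemma 1. By Lemma 2(a), $F_0$ has $\alpha\neq0$. Let $k$ be the dimension of the kernel of its form $A$, and let $a$ be the least positive eigenvalue of that form.

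A *remote region* is the complement in $D$ of a compact set in case (G). In the other cases it is the intersection of $D$ with an open ball about $b$.

At remote points of $F$, let $\Pi$ be the spectral projection of $A$ for the eigenvalues below $a/2$, and define $N$ as before. By Lemma 1, the tensors above and their derivatives are bounded in the norm $|\cdot|$ on a remote region. They satisfy the relations found for $F_0$ with errors $o(1)$, which tend to zero uniformly as the region shrinks. Also, for some fixed $r>0$,

$$\mathcal E(z,r)\subset D\quad\text{on a remote region.}\tag{16}$$

Each of these uniform statements holds because a failure would give a remote sequence that violates Lemma 1.

Along a path in such a region with $|\dot z|\le C$, the form $g$ changes by a factor of at most $e^{Ct}$ in time $t$. By (16), the path cannot reach $\partial D$ or infinity in finite time.

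**Lemma 4:** *For each small $\epsilon>0$ there is a remote region $U$ with the following property. For every $z_0\in U$, there are a subspace $S$ of codimension $k$ and a path $z(t)\in z_0+S$ starting at $z_0$, defined as long as it stays in $U$, such that $|\dot z-E|\le\epsilon$ and*

$$\frac d{dt}\log|y|\ge\frac a4,\qquad\frac d{dt}\log|\xi|\ge-\epsilon.\tag{17}$$

*Here $y$ is any fixed nonzero vector in $S$, and $\xi$ is any fixed nonzero linear functional that vanishes on $S$. If $k=0$, the path is the integral curve of $E$.*

**Proof:** Take $S=\ker\Pi(z_0)$, and let $\dot z$ be the orthogonal projection of $E(z)$ on $S$. We choose first a small $\delta$ and then $U$, and we claim that
$$N(y,y)\le\delta^2|y|^2\qquad(y\in S)$$
along the path.

While this inequality holds, the orthogonal projections on $S$ and on $\ker\Pi$ differ by at most $\delta$ in norm, since these spaces have the same dimension. Put $w=\dot z-E$. Since $\Pi E=o(1)$ and $w\perp S$,
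$$|w|\le C\delta+o(1),\qquad|w-\Pi w|\le\delta|w|.$$

Let $y\in S$ have $|y|=1$ at the current point. Split $\dot z$ as $E+\Pi w+(w-\Pi w)$, and consider the contribution of each part to the derivative of $N(y,y)$.

- By Lemma 2(c), the first part contributes $o(1)$.
- By the last claim of Lemma 2(c), the second contributes at most $C|w|\,|\Pi y|^2+o(1)$.
- Since $N(y,y)=g(\Pi y,\Pi y)$, the third contributes at most $C|w-\Pi w|\,|\Pi y|$.

Consequently
$$\frac d{dt}N(y,y)\le C\delta^3+o(1),\qquad\frac d{dt}|y|^2=A(y,y)+O(|w|)\ge\frac a2.$$
So $N(y,y)-\delta^2|y|^2$ has a negative derivative whenever it reaches zero. It starts negative, and the claim follows. The first part of (17) follows too.

For the second part, $y=g^{-1}\xi$ is orthogonal to $S$, so $|y-\Pi y|\le\delta|y|$. Therefore
$$\frac d{dt}|\xi|^2=-F'''(\dot z,y,y)\ge-(C\delta+o(1))|\xi|^2.\qquad∎$$

Put $d(z)=\max\{\|y\|:|y|_z=1\}$. Along the path of Lemma 4,

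$$c\le\frac{d\phi}{dt}\le C,\qquad\|\dot z\|\le C\,d(z_0)\,e^{-at/4}.\tag{18}$$

So a path that stays in $U$ forever converges to a finite point of $\partial D$.

We need one elementary estimate as well. Suppose that an ellipsoid lies in a given ball, and that its center is within $h$ of a point on the sphere. By central symmetry it lies in a cap of depth $2h$. Hence it has

$$\text{diameter }O(h^{1/2})\quad\text{and}\quad\text{volume }O(h^{(p+1)/2}).\tag{19}$$

**Proof of Theorem 1:** Take $F=K$ in (a) and $F=K^*$ in (b). In both cases $F^*$ has domain $R^p$. We must show that $D$ is bounded and that $F_0$ has the form (13) with $k=0$.

*Step 1. $F_0$ has the form (13).* Apply Lemma 4 to $F^*$. Its domain has no boundary, so the path from a remote point $x$ reaches a fixed compact set at some time $T$. By (18), $\phi^*(x)\le C-cT$. Following the path backward from the compact set gives $\|x\|\le Ce^{CT}$. Hence $\phi^*(x)\to-\infty$ as $\|x\|\to\infty$.

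Let $x_n$ be a point of largest Euclidean norm in the compact set $\{\phi^*\ge-n\}$. Then $\|x_n\|\to\infty$. On the hyperplane $\{x:x_n\cdot(x-x_n)=0\}$, the function $\phi^*$ is largest at $x_n$. So $\phi^{*\prime\prime}(x_n)\le0$ on a hyperplane. Rescale and pass to a subsequence. The hypothesis of Lemma 3 then holds for $F_0$.

*Step 2. $D$ is bounded.* By Step 1, $\phi\to+\infty$ as $z$ leaves the compact subsets of $D$. Fix $0<\epsilon<1/\gamma$ and a large $t_0$. Along the flow of $V=E/|E|^2$ we have $\dot\phi=1$. So every point with $\phi\ge t_0$ is reached by this flow from the compact set $\{\phi=t_0\}$.

On one such curve, let $y$ be the initial value of $V$, held fixed. Put $\rho=\alpha\cdot y/(|E|\,|y|)$, which starts at $1$. While $\rho\ge1/2$, (15) gives
$$\frac d{dt}\log(\alpha\cdot y)=\frac1\gamma+o(1),\qquad\frac d{dt}\log|y|\le\frac{1+\rho^2}{2\gamma}+o(1),\qquad\frac d{dt}\log|E|=o(1).$$
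Thus $\dot\rho>0$ whenever $\rho=1/2$, and so $\rho\ge1/2$ throughout. Since $\|y\|\le C$ and $\alpha\cdot y=1$ initially,
$$\|\alpha\|\ge c\,e^{(1/\gamma-\epsilon)\phi}\quad\text{on }\{\phi\ge t_0\}.$$

Now use the Euclidean gradient flow $\dot z=\alpha/\|\alpha\|^2$. Run backward, it reaches $\{\phi=t_0\}$ after a bounded Euclidean distance. So $D$ is bounded. Run forward, it gives

$$\operatorname{dist}(z,\partial D)\le Ce^{-(1/\gamma-\epsilon)\phi(z)}.\tag{20}$$

*Step 3. $k=0$.* Let $b$ be a point of $\bar D$ of largest Euclidean norm. Fix $z_1\in D$, and put $z=b+h(z_1-b)$ for small $h>0$. By convexity, $\operatorname{dist}(z,\partial D)\ge ch$.

The volume of $\mathcal E(z,r)$ is a constant multiple of $e^{-\phi(z)}$. So (16) and (19) give $e^{-\phi(z)}\le Ch^{(p+1)/2}$. Combining this with (20),
$$h\le Ch^{(1/\gamma-\epsilon)(p+1)/2}.$$
Let $h\to0$ and then $\epsilon\to0$. We get $\gamma\ge(p+1)/2$. Since $\gamma=1+l/2$ and $k+l=p-1$, this forces $k=0$.

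The identification above now gives (a) and (b). The normal law and Examples 1 and 2 show that all the listed laws occur. ∎

**Proof of Theorem 2:** Take $F=K$ in (a) and $F=K^*$ in (b). Apply Lemma 4 with $\epsilon<a/8$. Choose $R>0$ so small that the ball of radius $3R$ about $b$ lies in the neighborhood $O$ from the definition of a curved point, and meets $D$ only inside $U$.

All boundary points in this ball are extreme. By (16), it follows that $d(z)\to0$, and hence $\phi(z)\to\infty$, as $z\to\partial D$ with $\|z-b\|\le2R$.

*Step 1. $k=0$.* Start the path of Lemma 4 close to $b$. By (18) it never leaves the ball, and it converges to some $b'\in\partial D\cap O$, with $\|z(t)-b'\|\le Ce^{-at/4}$. Use the enclosing ball at $b'$ in (19). This gives $d(z(t))\le Ce^{-at/8}$ for large $t$.

If $k>0$, the second part of (17) gives $d(z(t))\ge ce^{-\epsilon t}$, a contradiction. So $k=0$, and the paths are the integral curves of $E$. We have also shown that $\operatorname{dist}(z,\partial D)\le Cd(z)$ near $b$.

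*Step 2. Write $x(z)=F'(z)$. For $z\in D$ with $\|z-b\|\le R$,*

$$d(z)\le Ce^{-c\phi(z)},\qquad|x(z)|_z\le C,\qquad\|x(z)\|\le Ce^{C\phi(z)}.\tag{21}$$

Follow the integral curve of $E$ backward from $z$. By (17), the ellipsoids in (16) grow exponentially in all directions. They cannot contain $b$. So after some time $T$, the curve first reaches a point $z_0$ with $\|z_0-b\|=2R$.

By (18), $R\le Cd(z_0)$. Hence $z_0$ lies in a fixed compact subset of $D$, and $cT-C\le\phi(z)\le CT+C$. The first bound now follows from (17).

Along the curve from $z_0$ to $z$ we have $\dot x=\alpha$. By (17), with $S=R^p$, the norm of a fixed linear functional decreases at rate at least $a/4$. Therefore
$$|x(z)|_z\le C+C\int_0^Te^{-a(T-t)/4}dt\le C.$$
The third bound follows, since the entries of $g(z)$ are at most $Ce^{CT}$ in size.

*Step 3. $F_0$ has the form (13).* Let $z_n$ maximize
$$\|x(z)\|\exp(-n^2\|z-b\|^2)$$
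over the compact set $\{z\in D:\|z-b\|\le R,\ \phi(z)\le n\}$.

On a fixed segment in $D$ ending at $b$, take a point with $\phi=n$, and let $h$ be its distance from $b$. By convexity, Step 1 and (21), $h\le Ce^{-cn}$. By (10), $\|x\|\ge c/h$ at this point. So the maximum is at least $ce^{cn}$.

The third bound in (21) now gives $\phi(z_n)\ge cn$ and $n^2\|z_n-b\|^2\le Cn$ for large $n$. Hence $z_n\to b$ and $n^2d(z_n)\to0$. The exponential factor is therefore constant on $\mathcal E(z_n,r)$ up to a factor $1+o(1)$.

Put $x_n=x(z_n)$ and $y_n=x_n/\|x_n\|^2$. By maximality,
$$y_n\cdot(x(z)-x_n)\le o(1)\qquad\text{for }z\in\mathcal E(z_n,r)\text{ with }\phi(z)\le\phi(z_n).$$
Since $y_n\cdot x_n=1$, the second bound in (21) shows that the vector $y_n$ has $|y_n|_{z_n}\ge c$. Divide by this norm, rescale, and pass to a subsequence. We obtain a unit vector $y$ such that $y\cdot F_0'(w)\le0$ for all $w$ near $0$ with $\phi_0(w)<0$. Here $\phi_0$ is the function $\phi$ of $F_0$, and $\phi_0(0)=0$.

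In the conjugate variable, this says that $\phi_0^*\le0$ near $0$ on $\{x:y\cdot x>0\}$. By continuity, the restriction of $\phi_0^*$ to the hyperplane $y\cdot x=0$ has a local maximum at $0$. So Lemma 3 applies. Since $k=0$, the identification above completes the proof. ∎

**Proof of Corollary 1:** Suppose first that $\nu$ has type $PG(\kappa)$. It is not normal. It is not of type $VG$ either, since its convex support contains no line. So we are in case (b), with $F=K^*$ and $F'(z)=\theta$.

Put $\chi=\theta-(\kappa/\gamma)\alpha$. Along the flow of $V$ we have $\dot\theta=\alpha/|E|^2$. So (15) gives $|\dot\chi|=o(1)$. Since $k=0$, (15) also gives
$$\frac d{dt}|\chi|^2\le-\left(\frac1\gamma-o(1)\right)|\chi|^2+o(1)|\chi|.$$
The curves start on a compact level set of $\phi$, so $|\chi|\to0$ uniformly as $\phi\to\infty$.

Now $|\chi|$ is the standard deviation of $\chi\cdot X$ under $\mu_\theta$. Hence $W$ has the same limit law as $(\kappa/\gamma)\,\alpha\cdot(X-m(\theta))$. The mean of $PG(\kappa)$ is $(0,\kappa)$, and at that point $(\kappa/\gamma)\alpha=-dv$ for the potential (13). By Lemma 1, $W\Rightarrow\kappa-G_\kappa$. Taking the first two moments in (6) gives (7).

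In the remaining cases $\nu$ is normal or of type $VG(\kappa)$, so it has a density. Let $\sigma^2=K''(\theta)(\theta,\theta)$ be the variance of $W$. We claim that $\sigma\to\infty$.

If $\theta$ tends to a finite boundary point, (16) gives $(1+r/2\sigma)\theta\in\Theta$. Since $0$ is interior to $\Theta$, this forces $\sigma\to\infty$. (The inclusion (16) follows from Lemma 1 for normal $\nu$ as well.)

If $\|\theta\|\to\infty$, then $\nu$ is normal by Theorem 1. So $|K'''|$ is bounded on $\Theta$ and tends to zero at remote points. Integrating (3) along the ray from $0$ to $\theta$ gives $\|\theta\|/\sigma=o(\|\theta\|)$. This proves the claim.

Suppose that $cv^2$ stayed bounded along a remote sequence. By the Paley–Zygmund and Markov inequalities, $\hat P/P$ would lie in $[1/2,C]$ with probability at least $c$. Then $W/\sigma$ would lie in an interval of length $O(1/\sigma)$ with probability at least $c$. But along a subsequence, $W/\sigma$ converges in law to a nonzero linear functional of a vector with law $\nu$, and such a functional has no atoms. Hence $cv^2\to\infty$. ∎
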